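# Structured Output Learning with Abstention: Removing the Square Root for Almost Every Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Structured Output Learning with Abstention (SOLA), a least-squares regressor is trained once and then decoded with a cost matrix. The known guarantee bounds the excess risk by the square root of the surrogate excess risk, which yields the rate $n^{-1/4}$. We show, without any margin assumption, that the square root is exceptional. For every distribution and almost every cost matrix, the inequality holds with exponent $2/3$ for all regressors at once. For a regressor trained without the cost, it is linear on average over an arbitrarily small perturbation of any cost. The unmodified kernel estimator converges at the rate $o(n^{-1/2})$ for almost every cost. The costs at which it misses the rate $o(n^{-s})$ have Hausdorff codimension at least $2-4s$, and no learning algorithm can improve this codimension. For a prescribed loss, the exponent $2/3$ and these rates hold under generic label noise. Finally, for a class of losses on hierarchical structures, it is enough to vary a single abstention price, and the constant of the linear inequality does not depend on the graph.

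## 1. Introduction

A system that extracts opinions from reviews often meets sentences whose aspect or polarity is ambiguous, and it is more reliable if it may leave such labels blank. The right cost for a blank is rarely known in advance. One usually trains a model once, tries a range of costs, and examines the trade-off between errors and abstentions. The SOLA framework of Garcia et al. (2018) suits this practice, since its learning step is a regression that does not involve the costs. Their main theorem, which builds on Ciliberto et al. (2016), bounds the excess risk by the square root of the excess risk of the regression.

For a fixed loss and a worst-case distribution, this square root is unavoidable (Osokin et al., 2017; Frongillo & Waggoner, 2021). Later work has gone around it in two ways. The first is to assume a margin condition, as Audibert & Tsybakov (2007) do in binary classification. With margin exponent $\alpha$, Nowak-Vila et al. (2019) raise the exponent $1/2$ to $(\alpha+1)/(\alpha+2)$ and obtain the rate $n^{-(\alpha+1)/(2\alpha+4)}$. Cabannes et al. (2021) obtain faster rates when the regressor also concentrates pointwise. The second way is to replace least squares by a surrogate that satisfies a linear inequality (Frongillo & Waggoner, 2021; Cao et al., 2025; Mohri & Zhong, 2026). Such a surrogate is built from the target loss, so a new cost calls for a new training run.

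We keep the estimator and the decoder of SOLA, and we assume no margin. The distributions that force the square root are tuned to the cost, and we determine how many costs a single distribution can be tuned to. It turns out that for almost every cost SOLA converges at the rate $o(n^{-1/2})$. This is faster than the rate of Nowak-Vila et al. for every finite $\alpha$.

Section 2 sets up the problem. Section 3 states the guarantees and the matching lower bounds. Section 4 treats hierarchical structures with one abstention price, and Section 5 concludes. All proofs are in the supplementary material.

## 2. Structured Output Labeling with a Variable Cost

Let $\mathcal Y\subset\{0,1\}^d$ be the legal labelings of a graph with $d$ nodes. Let $\mathcal Z\subset\{0,1\}^d\times\{0,1\}^d$ be the allowed outputs $z=(h,r)$, where $r_i=0$ means abstention at node $i$. Two feature maps $\psi_{wa}:\mathcal Y\to\mathbb R^q$ and $\psi_a:\mathcal Z\to\mathbb R^p$ and a matrix $C\in\mathbb R^{q\times p}$ define the loss
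$$\Delta_C(z,y)=\langle\psi_{wa}(y),C\psi_a(z)\rangle .$$
For $(X,Y)\sim\mathcal D$, we write $\mathcal R_C$ for the risk and $\mathcal R_C^*$ for its minimum over measurable predictors.

### 2.1. The surrogate problem and the known guarantee

A regressor $g:\mathcal X\to\mathbb R^q$ is decoded by the pre-image
$$f_{C,g}(x)=\arg\min_{z\in\mathcal Z}\langle g(x),C\psi_a(z)\rangle,$$
with ties broken in a fixed order. Let $g^*(x)=\mathbb E[\psi_{wa}(Y)\mid X=x]$. The target and surrogate excess risks are
$$\mathrm{Ex}_C(g)=\mathcal R_C(f_{C,g})-\mathcal R_C^*,\qquad \mathcal E(g)=\mathbb E\|g(X)-g^*(X)\|^2 .$$
With $\|C\|$ the operator norm, Theorem 1 of Garcia et al. (2018) reads
$$\mathrm{Ex}_C(g)\le 2\|C\|\max_z\|\psi_a(z)\|\,\sqrt{\mathcal E(g)}.\tag{1}$$

Our bounds use the diameter $D$ of $\psi_a(\mathcal Z)$ and its Gaussian width $w=\mathbb E\max_z\langle Z,\psi_a(z)\rangle$, where $Z\sim\mathcal N(0,I_p)$. Recall that $w\le D\sqrt{2\log|\mathcal Z|}\le2D\sqrt d$. They also use the smallest and largest norms, $m$ and $M$, on the convex hull of $\psi_{wa}(\mathcal Y)$.

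We assume that $m>0$. This holds for the features $(y,1-y)$. It can always be arranged without changing the loss, by appending a constant coordinate to $\psi_{wa}$ and a zero row to $C$.

### 2.2. Estimation from training data

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H_k$. Put $\mathcal H=\mathcal H_k^q$. From an i.i.d. sample, SOLA computes
$$\hat g_n=\arg\min_{g\in\mathcal H}\frac1n\sum_{i=1}^n\|g(X_i)-\psi_{wa}(Y_i)\|^2+\lambda_n\|g\|_{\mathcal H}^2 .\tag{2}$$
As in Ciliberto et al. (2016), we take $\lambda_n=n^{-1/2}$. When $g^*\in\mathcal H$, their analysis and (1) give the rate $n^{-1/4}$.

### 2.3. Two families of problems

We let the problem depend on a parameter $\vartheta$ of dimension $N$. "Almost every" refers to Lebesgue measure on the parameter set.

- **Variable cost.** The distribution is fixed and arbitrary, $\vartheta=C$, and $N=pq$.
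- **Variable label noise.** The matrix $C$, a distribution $\mathcal D$ and a level $\varepsilon\in(0,1)$ are fixed and arbitrary. Under $\mathcal D_\pi$, the label is replaced with probability $\varepsilon$ by an independent draw from a law $\pi$ on $\mathcal Y$. The sample and both excess risks refer to $\mathcal D_\pi$. Here $\vartheta=\pi$ and $N=|\mathcal Y|-1$.

Losses with exact symmetries, such as the Ha-loss of Garcia et al., lie in a null set of matrices. The second family covers them without perturbing the loss.

## 3. Learning Guarantees for Almost Every Cost

### 3.1. Comparison inequalities

Let $G$ be a $q\times p$ matrix of independent standard Gaussian variables. The Bayes risk is concave in $C$. We measure its curvature at scale $\delta$ by
$$\Gamma_C(\delta)=\mathcal R^*_C-\mathbb E_G\,\mathcal R^*_{C+\delta G}\ \ge0 .$$

**Theorem 1.** *Let $\mathcal D$ be any distribution.*

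*(i) For every $C$, every $g$ and every $\delta>0$,*
$$\mathrm{Ex}_C(g)\le\min\Big\{D\|C\|\sqrt{\mathcal E(g)},\ \ 13\,\Gamma_C(\delta)+\frac{D\|C\|^2}{m\delta}\,\mathcal E(g)\Big\}.$$

*(ii) Let $C=C_0+\sigma G$, where $C_0$ and $\sigma>0$ are arbitrary, and let $\kappa\in(0,1)$. With probability at least $1-\kappa$, all regressors $g$ simultaneously satisfy*
$$\mathrm{Ex}_C(g)\le9\Big(\frac{Mw}{\sigma\kappa}\Big)^{1/3}\Big(\frac{D\|C\|^2}{m}\,\mathcal E(g)\Big)^{2/3}.$$
*In particular, for almost every $C$ there is a finite $K$ such that $\mathrm{Ex}_C(g)\le K\mathcal E(g)^{2/3}$ for all $g$.*

*(iii) For the same random $C$ and every $g$ that does not depend on it,*
$$\mathbb E_C\,\mathrm{Ex}_C(g)\le\frac{2D\,(\|C_0\|^2+p\sigma^2)}{\sigma m}\ \mathcal E(g).$$

*(iv) Under variable label noise, for every $C$ and almost every $\pi$ there is a finite $K$ such that $\mathrm{Ex}_C(g)\le K\mathcal E(g)^{2/3}$ for all $g$.*

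Part (i) contains (1), since $D\le2\max_z\|\psi_a(z)\|$. Part (iii) applies to (2) conditionally on the sample, and it transfers any regression rate with no square root. The exponents in (ii) and (iii) differ because a regressor that knows $C$ can place all its error near the decision boundary of $C$. A single regressor cannot do so for many costs at once.

For binary classification, it is classical that the square loss is an average of cost-weighted losses (Schervish, 1989). Random costs are the subject of smoothed analysis (Beier & Vöcking, 2006), and (iii) adapts the Gaussian smoothing of linear optimization (Abernethy et al., 2014; Berthet et al., 2020). Part (iv) combines Lebesgue's differentiation theorem with the usual margin argument. That route needs a union bound over pairs of outputs, so its constant can be exponential in $d$. Part (ii) avoids the union bound by means of a maximal inequality for a diffusion semigroup, in the manner of Stein (1970).

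### 3.2. Learning rates

Part (iii) concerns one sample size at a time. The next theorem follows the whole sequence (2) at a fixed parameter. For $s>0$, define the *slow set*
$$S_s=\Big\{\vartheta:\ \limsup_{n\to\infty}n^s\,\mathbb E\,\mathrm{Ex}_C(\hat g_n)>0\Big\}.$$

**Theorem 2.** *Consider either family of Section 2.3. Assume that the regression function $g^*$ of $\mathcal D$ belongs to $\mathcal H$. For variable label noise, assume also that $\mathcal H_k$ contains the constants.*

*(i) For almost every $\vartheta$, we have $\sqrt n\,\mathrm{Ex}_C(\hat g_n)\to0$ almost surely and in expectation.*

*(ii) For $1/4<s<1/2$, the Hausdorff dimension of $S_s$ is at most $N-2+4s$.*

Thus, with the estimator and the regularity assumption that previously gave $n^{-1/4}$, the rate is squared outside a null set. The dimension bound uses Frostman measures, as is customary for exceptional sets since Kaufman (1968).

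### 3.3. Sharpness

The slow set is defined in the same way for any learning algorithm. We allow the algorithm to be randomized and to depend measurably on $C$.

**Theorem 3.** *Suppose that $\psi_a$ is not constant and that $\psi_{wa}$ takes two linearly independent values. Consider variable costs.*

*(i) There are a distribution, a nonempty open set $\mathcal O$ of matrices and a constant $\kappa_0>0$ with two properties. Each $C\in\mathcal O$ admits regressors with arbitrarily small $\mathcal E(g)>0$ and $\mathrm{Ex}_C(g)\ge\kappa_0\mathcal E(g)^{2/3}$. There are also regressors with arbitrarily small $\mathcal E(g)>0$ and $\mathrm{Ex}_C(g)\ge\kappa_0\mathcal E(g)$ for all $C\in\mathcal O$.*

*(ii) Let $k$ be the linear kernel on the unit ball of $\ell_2$, and fix any learning algorithm. If $1/4<s<1/2$, some distribution with $g^*\in\mathcal H$ gives $S_s$ dimension at least $pq-2+4s$. If $s>1/2$, some such distribution gives $S_s$ positive Lebesgue measure.*

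The exponents $2/3$ and $1$ are therefore optimal. Under the assumptions of Theorem 2, so are the rate exponent $1/2$ and the dimension $pq-2+4s$, even among methods that are retrained for each cost. To obtain one distribution that is hard for infinitely many $n$, we follow the random-sign method of Antos & Lugosi (1998).

## 4. Hierarchical Structures with a Single Abstention Price

A user may wish to vary only the price of abstention. We now give a class of losses for which this is enough.

### 4.1. Partial labelings of HEX graphs

A HEX graph (Deng et al., 2014) has directed hierarchy edges $E_h$, going from parent to child, and undirected exclusion edges $E_e$. We encode an output by $z_i=r_i(2h_i-1)\in\{-1,0,1\}$.

**Definition 1.** *A partial labeling is legal if it belongs to the cone*
$$\mathcal K=\{u\in\mathbb R^d:\ u_j\le u_i\text{ for }(i,j)\in E_h,\quad u_i+u_j\le0\text{ for }\{i,j\}\in E_e\}.$$

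Without abstention, these are the usual legal assignments. Fix weights $c_i>0$ and write $\langle u,v\rangle_c=\sum_ic_iu_iv_i$. Given $\Delta^0:\mathcal Y\to\mathbb R$, $\psi:\mathcal Y\to\mathbb R^d$ and a rebate $\tau\ge0$ for abstaining, set
$$\Delta_\tau(z,y)=\Delta^0(y)-\langle z,\psi(y)\rangle_c-\tau\sum_ic_i\mathbf 1_{z_i=0}.\tag{3}$$

Every loss that is affine in $h$ extends in this way. With $\psi_i(y)=y_i-\frac12$ and $\Delta^0=\frac12\sum_ic_i$, we get the weighted Hamming loss with abstention cost $(\frac12-\tau)c_i$. The H-loss (Cesa-Bianchi et al., 2006) is also affine in $h$: on legal labelings, a node $j$ with parent $i$ contributes $c_j[y_j(h_i-h_j)+(y_i-y_j)h_j]$. Its extension (3) differs from the Ha-loss, which allows a positive prediction below an abstention.

### 4.2. Pre-image and guarantees

Only $\psi$ has to be regressed. In this section, $g^*(x)=\mathbb E[\psi(Y)\mid X=x]$ and $\mathcal E(g)=\mathbb E\|g(X)-g^*(X)\|_c^2$. The pre-image maximizes $\langle z,g(x)\rangle_c-\tau\sum_ic_i|z_i|$ over legal $z$. Let $\Pi$ be the projection onto $\mathcal K$ for the norm $\|\cdot\|_c$, and let $T_\tau(u)_i=\operatorname{sign}(u_i)\mathbf 1_{|u_i|>\tau}$.

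**Theorem 4.** *For every HEX graph, every loss (3), every distribution and every $g$:*

*(i) The labeling $T_\tau(\Pi g(x))$ solves the pre-image problem for every $\tau\ge0$.*

*(ii) For $0<\delta\le\tau$,*
$$\mathrm{Ex}_\tau(g)\le2\big(2\mathcal R^*_\tau-\mathcal R^*_{\tau-\delta}-\mathcal R^*_{\tau+\delta}\big)+\frac2\delta\,\mathcal E(g).$$

*(iii) We have*
$$\int_0^\infty\mathrm{Ex}_\tau(g)\,d\tau\le\frac12\,\mathcal E(g),$$
*with equality if $g$ and $g^*$ take their values in $\mathcal K$.*

*Moreover, for almost every $\tau$ there is a finite $K$ such that $\mathrm{Ex}_\tau(g)\le K\mathcal E(g)^{2/3}$ for all $g$. If $g^*\in\mathcal H$, the conclusions of Theorem 2 hold with $\vartheta=\tau$ and $N=1$.*

The constants in (ii) and (iii) do not depend on the size or depth of the graph. One quadratic program solves the pre-image problem at all prices, whereas the problem without abstention contains maximum-weight independent set. Part (i) combines two known ideas: half-integrality (Nemhauser & Trotter, 1975), and the link between parametric problems and proximal maps (Bach, 2013).

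## 5. Conclusion

The square root in the SOLA guarantee is sharp when the distribution is chosen against the cost, and we do not improve that worst case. For any fixed distribution, however, almost every cost enjoys the exponent $2/3$. If in addition $g^*\in\mathcal H$, almost every cost enjoys the rate $o(n^{-1/2})$, and we have determined the worst-case dimension of the slower costs. It would be useful to identify other structured losses for which one price can replace a full cost matrix.

---

# Supplementary Material

The *regret* $\rho$ of an output at $x$ is its conditional risk minus the smallest conditional risk, so the excess risk is the mean regret. The letter $K$ denotes finite constants that may change from line to line. Besides standard probability inequalities, we use two classical results.

**Hopf's maximal inequality** (Garsia, 1965). If a Markov operator $Q$ preserves a probability $\mathbb P$ and $f\in L^1(\mathbb P)$, then for every $\Lambda>0$,
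$$\mathbb P\Big(\sup_{l\ge1}\frac1l\sum_{i=0}^{l-1}Q^if>\Lambda\Big)\le\frac{\mathbb Ef_+}{\Lambda}.$$

**Frostman's lemma** (Mattila, 1995, Chapter 8). Say that a finite, compactly supported measure on $\mathbb R^N$ has *order* $\gamma$ if every ball of radius $r$ has measure at most $Kr^\gamma$. A Borel set of Hausdorff dimension greater than $\gamma$ carries a nonzero measure of order $\gamma$. Conversely, a Borel set charged by such a measure has dimension at least $\gamma$.

## A. Proof of Theorem 1

For $\theta\in\mathbb R^p$, let $\varphi(\theta)=\min_z\langle\theta,\psi_a(z)\rangle$, and let $\Psi(\theta)$ be the feature vector of the selected minimizer. Fix $x$ and put
$$\mu=g^*(x),\quad e=g(x)-\mu,\quad\theta=C^\top\mu,\quad v=\Psi(\theta+C^\top e)-\Psi(\theta).$$
Since $\langle\theta+C^\top e,v\rangle\le0$,
$$\rho=\langle\theta,v\rangle\le-\langle C^\top e,v\rangle\le\|C^\top e\|\,\|v\|\le D\|C\|\,\|e\|.\tag{4}$$

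**Part (i).** The first bound follows from (4) and the Cauchy–Schwarz inequality.

For the second, note that $\Gamma_C(\delta)$ is the mean over $x$ of $\gamma(x)=\varphi(\theta)-\mathbb E\varphi(\theta+\delta G^\top\mu)$. Every $\theta'$ satisfies
$$\varphi(\theta')\le\langle\theta',\Psi(\theta)\rangle+\min\{0,\langle\theta',v\rangle\}.$$
Taking $\theta'=\theta+\delta G^\top\mu$ and averaging gives, with $\zeta\sim\mathcal N(0,1)$,
$$\gamma(x)\ge\mathbb E\big(\delta\|\mu\|\|v\|\,\zeta-\rho\big)_+\ge0 .$$

If $\|C\|\|e\|\le m\delta$, then $\rho\le\delta\|\mu\|\|v\|$ by (4). Hence $\gamma(x)\ge\rho\,\mathbb E(\zeta-1)_+\ge\rho/13$, because $\mathbb E(\zeta-1)_+>0.083$. Otherwise (4) gives $\rho\le D\|C\|^2\|e\|^2/(m\delta)$. Add the two bounds and integrate over $x$.

**Part (ii).** Let $\Gamma^*_C=\sup_{\delta>0}\Gamma_C(\delta)/\delta^2$. We show that
$$\mathbb P(\Gamma_C^*>\Lambda)\le\frac{8Mw}{\sigma\Lambda}.\tag{5}$$
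This is enough. Take $\Lambda=8Mw/(\sigma\kappa)$, apply (i), and use $\inf_\delta(13\Lambda\delta^2+b/\delta)=\frac32(26\Lambda)^{1/3}b^{2/3}$ together with $3\cdot26^{1/3}<9$.

Write $\Phi(C)=\mathcal R_C^*$. Translating $\psi_a$ adds a linear function to $\Phi$ and changes neither $\Gamma_C$ nor $w$. We may therefore assume that $0\in\psi_a(\mathcal Z)$. The function $\Phi$ is $1$-Lipschitz for the seminorm
$$|A|_*=\mathbb E_X\max_z|\langle g^*(X),A\psi_a(z)\rangle| .$$
Put $B=|C-C_0|_*$. Since $0\in\psi_a(\mathcal Z)$, the maximum of the absolute values is at most the sum of the two one-sided maxima. Thus $\mathbb EB\le2\sigma Mw$.

Let $G'$ be an independent copy of $G$. The Ornstein–Uhlenbeck semigroup
$$Q_tF(C)=\mathbb E_{G'}F\big(C_0+e^{-t}(C-C_0)+\delta_tG'\big),\qquad\delta_t=\sigma\sqrt{1-e^{-2t}},$$
preserves the law of $C$. The Lipschitz property gives
$$\big|\Phi(C)-Q_t\Phi(C)-\Gamma_C(\delta_t)\big|\le tB.\tag{6}$$

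Fix $t_0>0$ and let $f=(\Phi-Q_{t_0}\Phi)/t_0$. Then $\mathbb Ef=0$, and $f\ge-B$ by (6). Hence $\mathbb Ef_+=\mathbb Ef_-\le\mathbb EB$. The averages of $f$ telescope:
$$\frac1l\sum_{i<l}Q_{t_0}^if=\frac{\Phi-Q_{lt_0}\Phi}{lt_0}.$$
Apply Hopf's inequality and let $t_0=2^{-j}$ decrease to zero. The grids are nested and $Q_t\Phi(C)$ is continuous in $t$. So $B^*=\sup_{t>0}(\Phi-Q_t\Phi)/t$ satisfies $\mathbb P(B^*>\Lambda)\le\mathbb EB/\Lambda$.

If $\delta^2\le\sigma^2/2$, then $\delta=\delta_t$ for some $t\le\delta^2/\sigma^2$, and (6) gives $\Gamma_C(\delta)\le\delta^2(B^*+B)/\sigma^2$. If $\delta^2>\sigma^2/2$, superadditivity of $\varphi$ gives $\Gamma_C(\delta)\le\delta Mw\le\sqrt2\,\delta^2Mw/\sigma$.

For $\Lambda<\sqrt2Mw/\sigma$, inequality (5) is trivial. For larger $\Lambda$,
$$\mathbb P(\Gamma_C^*>\Lambda)\le\mathbb P\Big(B^*>\frac{\sigma^2\Lambda}2\Big)+\mathbb P\Big(B>\frac{\sigma^2\Lambda}2\Big)\le\frac{4\,\mathbb EB}{\sigma^2\Lambda},$$
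which proves (5). The almost-everywhere statement follows because the law of $C$ is equivalent to Lebesgue measure.

**Part (iii).** Let $L^2=\|C_0\|^2+p\sigma^2$. Then $L\ge\sigma$, and $\mathbb E\|C^\top u\|^2\le L^2\|u\|^2$ for every fixed $u$. It suffices to prove $\mathbb E_C\rho\le2DL^2\|e\|^2/(\sigma m)$ at each $x$.

If $\|e\|>\|\mu\|/2$, then (4) gives $\mathbb E_C\rho\le DL\|e\|\le2DL\|e\|^2/m$, which is enough.

Otherwise write $g(x)=(1+t)(\mu+e')$ with $e'\perp\mu$. Then $|t|\le1/2$ and $\|e'\|\le2\|e\|$. A positive factor does not change the pre-image, so with $\theta'=C^\top e'$, inequality (4) gives
$$\rho\le\langle\theta',\Psi(\theta)\rangle-\langle\theta',\Psi(\theta+\theta')\rangle .$$
Since $e'\perp\mu$, the vector $\theta'$ is independent of $\theta\sim\mathcal N(C_0^\top\mu,\sigma^2\|\mu\|^2I_p)$. Condition on $\theta'$. The function $\langle\theta',\Psi(\cdot)\rangle$ has oscillation at most $D\|\theta'\|$. By Pinsker's inequality, the laws of $\theta$ and $\theta+\theta'$ are within $\|\theta'\|/(2\sigma m)$ in total variation. Therefore
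$$\mathbb E_C\rho\le\frac{D\,\mathbb E\|\theta'\|^2}{2\sigma m}\le\frac{2DL^2\|e\|^2}{\sigma m}.$$

**Part (iv).** Let $d_{zz'}(\vartheta,x)$ be the conditional risk of $z$ minus that of $z'$. If $\Delta_C(z,\cdot)-\Delta_C(z',\cdot)$ is constant, then $d_{zz'}$ is that constant. Otherwise
$$d_{zz'}(\pi,x)=V_{zz'}(x)+l_{zz'}(\pi),\tag{7}$$
where $V_{zz'}$ does not depend on $\pi$, and $l_{zz'}$ is affine and nonconstant on the simplex.

The distribution function of $V_{zz'}(X)$ has a finite derivative almost everywhere. Hence, for almost every $\pi$, we have $\mathbb P(0<d_{zz'}(\pi,X)\le t)\le Kt$ for all pairs and all $t>0$. For the constant pairs this is immediate.

The regret is one of the numbers $d_{zz'}$, so regrets at most $t$ contribute at most $Kt^2$. By (4), larger regrets contribute at most $\mathbb E\rho^2/t\le K\mathcal E(g)/t$. Take $t=\mathcal E(g)^{1/3}$. ∎

## B. Proof of Theorem 2

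We first bound the regression error by an envelope that does not depend on $\vartheta$. Let $X$ be a test input, and call $X,X_1,X_2,\dots$ the *inputs*. Their law does not depend on $\vartheta$. Put $I_j=\{n:2^j\le n<2^{j+1}\}$ and
$$U_j=\max_{n\in I_j}\|\hat g_n(X)-g_\vartheta^*(X)\|,$$
where $g^*_\vartheta$ is the regression function at the parameter $\vartheta$.

**Lemma 1.** *There are nonnegative functions $W_j$ of the inputs, not depending on $\vartheta$, such that $\mathbb E[U_j^4\mid\text{inputs}]\le W_j^4$ and $\sum_j2^{j/2}\,\mathbb EW_j^2<\infty$.*

*Proof.* We first treat variable costs, where $g^*_\vartheta=g^*$. Let $\phi(x)=k(x,\cdot)$ and $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$, and let $\hat\Sigma_n$ be the empirical version of $\Sigma$. Operators act on $\mathcal H$ coordinatewise. For $v\in\mathcal H_k$ and $g\in\mathcal H$, the pairing $\langle v,g\rangle$ is a vector of $\mathbb R^q$. Set
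$$\xi_i=\psi_{wa}(Y_i)-g^*(X_i),\qquad\bar\xi_n=\frac1n\sum_{i\le n}\phi(X_i)\xi_i,\qquad e_n=\hat g_n-g^* .$$
The normal equation of (2) is $(\hat\Sigma_n+\lambda_n)e_n=\bar\xi_n-\lambda_ng^*$. It implies
$$\|e_n\|_{\mathcal H}\le\|\bar\xi_n\|_{\mathcal H}/\lambda_n+\|g^*\|_{\mathcal H}.\tag{8}$$
It also implies $e_n(X)=A_n\big((\Sigma+\lambda_n)^{-1}\phi(X)\big)$, where $A_n$ is the linear map
$$A_n(v)=\langle v,\bar\xi_n\rangle-\lambda_n\langle v,g^*\rangle+\langle(\Sigma-\hat\Sigma_n)v,e_n\rangle .$$

Fix $j$. Put $\lambda=2^{-j/2}$ and $v_l=\lambda^l(\Sigma+\lambda)^{-l-1}\phi(X)$. For $n\in I_j$ we have $0\le1-\lambda_n/\lambda\le1/2$ and
$$(\Sigma+\lambda_n)^{-1}\phi(X)=\sum_{l\ge0}(1-\lambda_n/\lambda)^lv_l .$$
Consequently $U_j\le\sum_l2^{-l}\max_{n\in I_j}\|A_n(v_l)\|$.

If $\zeta_i$ are independent centered Hilbert-valued variables with $\|\zeta_i\|\le b_i$, expanding the fourth power gives $\mathbb E\|\sum_i\zeta_i\|^4\le3(\sum_ib_i^2)^2$. By Doob's inequality, the largest norm of a partial sum then has $L^4$ norm at most $K(\sum_ib_i^2)^{1/2}$.

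Given the inputs, the $\xi_i$ are independent, centered and bounded by $2M$. By (8), the conditional $L^4$ norm of $\max_{n\in I_j}\|e_n\|_{\mathcal H}$ is therefore at most $K(M+\|g^*\|_{\mathcal H})$. Apply the same maximal bound to the first term of $A_n(v_l)$ and use Minkowski's inequality. The conditional $L^4$ norm of $U_j$ is then at most
$$W_j=K\sum_{l\ge0}2^{-l}\Big[2^{-j}\Big(\sum_{i<2^{j+1}}v_l(X_i)^2\Big)^{1/2}+\lambda\|\langle v_l,g^*\rangle\|+\max_{n\in I_j}\|(\Sigma-\hat\Sigma_n)v_l\|\Big].$$

Given $X$, the first term in the bracket has second moment at most $2^{1-j}\langle v_l,\Sigma v_l\rangle$. By Doob's inequality, the third has second moment at most $2^{3-j}\langle v_l,\Sigma v_l\rangle$. Let $(\mu_i,u_i)$ be the eigenpairs of $\Sigma$ with $\mu_i>0$. Uniformly in $l$,
$$\mathbb E\langle v_l,\Sigma v_l\rangle\le\sum_i\frac{\mu_i^2}{(\mu_i+\lambda)^2},\qquad\mathbb E\|\langle v_l,g^*\rangle\|^2\le\sum_i\frac{\mu_i\|\langle u_i,g^*\rangle\|^2}{(\mu_i+\lambda)^2}.$$
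Since $2^{-j}=\lambda^2$, we obtain
$$2^{j/2}\,\mathbb EW_j^2\le K\sum_i\frac{\lambda\mu_i}{(\mu_i+\lambda)^2}\big(\mu_i+\|\langle u_i,g^*\rangle\|^2\big).$$
The fraction is at most $\min(\lambda/\mu_i,\mu_i/\lambda)$, whose sum over $\lambda=2^{-j/2}$ is less than $7$. The sum over $j$ is thus at most $K(\operatorname{tr}\Sigma+\|g^*\|_{\mathcal H}^2)$, which is finite.

Under variable label noise, $g^*_\pi$ is $(1-\varepsilon)g^*$ plus a constant vector of norm at most $M$. Its $\mathcal H$-norm is bounded uniformly in $\pi$, and
$$\|\langle v_l,g_\pi^*\rangle\|\le\|\langle v_l,g^*\rangle\|+M|\langle v_l,1\rangle|.$$
Use this bound in the definition of $W_j$. The same computation applies, with the additional finite term $M^2\|1\|^2_{\mathcal H_k}$. ∎

**Averaging the regret.** Let $0<\beta\le1$, and let $\nu$ be a measure of order $N-1+\beta$ on the parameter set. Let $L$ bound $D\|C\|$ on its support, and define
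$$\omega_\vartheta(x,t)=\sum_{z,z'}d_{zz'}(\vartheta,x)\,\mathbf 1\{0<d_{zz'}(\vartheta,x)\le Lt\}.$$
This function is nondecreasing in $t$. By (4), it bounds the regret whenever $\|g(x)-g^*_\vartheta(x)\|\le t$. We claim that
$$\int\omega_\vartheta(x,t)\,d\nu(\vartheta)\le Kt^{1+\beta}\quad\text{for all }x\text{ and }t.\tag{9}$$

Each $d_{zz'}$ either depends on neither $\vartheta$ nor $x$, or is affine in $\vartheta$ with a gradient bounded away from zero uniformly in $x$. For label noise this follows from (7). For costs, the gradient has norm $\|g^*(x)\|\,\|\psi_a(z)-\psi_a(z')\|$, and $\|g^*(x)\|\ge m$.

A constant $d_0>0$ contributes at most $d_0^{-\beta}(Lt)^{1+\beta}$ to $\omega_\vartheta$. In the affine case, the indicator confines $\vartheta$ to a slab of width $Kt$. For $t\le1$, the part of the slab in the support of $\nu$ is covered by $Kt^{-(N-1)}$ balls of radius $t$, so its measure is at most $Kt^\beta$. For $t>1$ the same bound holds because $\nu$ is finite. This proves (9).

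**End of the proof.** By Lemma 1 and Markov's inequality,
$$\mathbb E[\omega_\vartheta(X,U_j)\mid\text{inputs}]\le\omega_\vartheta(X,W_j)+\sum_{i\ge0}16^{-i}\,\omega_\vartheta(X,2^{i+1}W_j).$$
Put $F_j(\vartheta)=\mathbb E\max_{n\in I_j}\mathrm{Ex}_C(\hat g_n)$, which is at most $\mathbb E\,\omega_\vartheta(X,U_j)$. Since $W_j$ does not depend on $\vartheta$, Fubini's theorem and (9) give
$$\int F_j\,d\nu\le K\,\mathbb EW_j^{1+\beta}\le K(\mathbb EW_j^2)^{(1+\beta)/2}.\tag{10}$$

For (i), take $\beta=1$ and let $\nu$ be Lebesgue measure on a compact set of parameters. Lemma 1 and (10) show that $\sum_j2^{j/2}F_j(\vartheta)<\infty$ for almost every $\vartheta$. Both modes of convergence follow.

For (ii), take $\beta\in(4s-1,1]$. By Lemma 1, the right side of (10) is at most $K2^{-j(1+\beta)/4}$. Hence $\sum_j2^{js}F_j$ is finite $\nu$-almost everywhere, and $\nu(S_s)=0$. The set $S_s$ is Borel, so Frostman's lemma bounds its dimension by $N-1+\beta$. Let $\beta$ decrease to $4s-1$. ∎

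## C. Proof of Theorem 3

**Reduction to a threshold.** Choose $y_0,y_1$ with linearly independent features, and put $\mu(\eta)=(1-\eta)\psi_{wa}(y_0)+\eta\,\psi_{wa}(y_1)$. We use only these two labels, and $\eta$ denotes the conditional probability of $y_1$.

Choose an edge $[\psi^-,\psi^+]$ of the convex hull of $\psi_a(\mathcal Z)$, and a vector $\theta_0$ whose minimizing face is this edge. By linear independence, for any $t_0>0$ there is a matrix $C_*$ with
$$C_*^\top\mu(\eta)=\theta_0-t_0\big(\eta-\tfrac12\big)(\psi^+-\psi^-).$$
Take $t_0$ small, and let $\mathcal O$ be a small neighborhood of $C_*$. For $C\in\mathcal O$ and $\eta\in[0,1]$, outputs off the edge have regret bounded away from zero. Moreover,
$$\langle\mu(\eta),C(\psi^+-\psi^-)\rangle=-B_C(\eta-\eta_C),$$
where $B_C$ is positive and bounded away from zero, and $\eta_C$ is close to $\eta_{C_*}=\frac12$. Since $\mathcal Z$ is finite, there is $\kappa_1>0$ such that:

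- every nonoptimal output has regret at least $\kappa_1|\eta-\eta_C|$;
- no output is optimal both at some $\eta<\eta_C$ and at some $\eta>\eta_C$.

The functions $B_C$ and $B_C\eta_C$ are independent linear forms in $C$, so $C\mapsto\eta_C$ has a nonzero gradient. For a large integer $b_0\ge4$, there is therefore a bi-Lipschitz chart from $[\frac12,\frac12+2^{-b_0}]\times[0,1]^{pq-1}$ into $\mathcal O$ whose first coordinate is $\eta_C$.

**Part (i).** Let $X$ be uniform on $[0,1]$, let $\eta(x)=x$, and let $t>0$ be small. Take $g(x)=\mu(x+t)$ on $(\eta_C-t,\eta_C)$, and $g=g^*$ elsewhere. Then $\mathcal E(g)=Kt^3$ and $\mathrm{Ex}_C(g)\ge\kappa_1t^2/2$. The regressor $g(x)=\mu(\min(x+t,1))$ has $0<\mathcal E(g)\le Kt^2$ and obeys the same lower bound on $\mathrm{Ex}_C(g)$ for all $C\in\mathcal O$.

**Part (ii).** Put $\beta=4s-1$. For integers $b_j$ to be chosen, let $a_j=\lfloor\beta b_j\rfloor-j$ if $s<1/2$, and $a_j=b_j$ if $s>1/2$. Choose the $b_j$ so large that $b_{j-1}<a_j$ and $j\le b_j$ for all $j\ge1$, and that $b_{j-1}/b_j\to0$. Set $t_j=2^{-b_j}$ and $n_j=2^{4b_j-11}$.

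*A measure on costs.* Let $\eta_C=\frac12+\sum_{i>b_0}\epsilon_i2^{-i}$, where $\epsilon_i=0$ if $i\in\bigcup_j(a_j,b_j]$, and the other digits are independent fair bits. Let the remaining chart coordinates be independent and uniform. Call the resulting law $\nu$.

If $s<1/2$, at least $(\beta-o(1))l$ of the first $l$ digits are free. Indeed, the proportion of free digits has its local minima at $l=b_j$, where it is at least $(a_j-b_{j-1})/b_j$. Thus $\nu$ has order $pq-1+\beta'$ for every $\beta'\in(0,\beta)$. If $s>1/2$, then $\nu$ is absolutely continuous. In both cases, for $\nu$-almost every $C$ and every $j$, there is a multiple $u_j(C)$ of $2^{-a_j}$ in $[\frac12,\frac34)$ such that
$$0\le\eta_C-u_j(C)\le t_j.\tag{11}$$

*The distributions.* For each $j\ge1$, create a block of $2^{2b_j-j}$ atoms, each of mass $t_j^2$. The total mass is $\sum_j2^{-j}=1$. Divide the atoms of block $j$ equally among the $2^{a_j-2}$ multiples $u$ of $2^{-a_j}$ in $[\frac12,\frac34)$, which we call levels. Each level has mass $2^{2-j-a_j}$.

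Place an atom $x$ of level $u$ at the point $\frac12(1,u,\mathbf e_x)$ of the unit ball, where the $\mathbf e_x$ are orthonormal. Given signs $\chi=(\chi_x)$, set $\eta(x)=u+2\chi_xt_j$, which lies in $[\frac18,\frac78]$. On the support, the constant $1$ is a linear function. So is $\eta$, with squared norm at most $4+16\sum_j2^{-j}=20$. Hence $g^*\in\mathcal H$ for every $\chi$.

*Testing.* Flipping one sign in block $j$ changes the law of a sample of size $n_j$ by a Kullback–Leibler divergence of at most
$$n_j\,t_j^2\,\frac{(4t_j)^2}{7/64}\le\frac18 .$$
The total variation distance is thus at most $1/4$.

Let $H_j(\chi,C)\in[0,1]$ be the expected fraction of the atoms of block $j$ and level $u_j(C)$ at which the algorithm, given $n_j$ examples, is not optimal. By (11), at such an atom $\eta(x)-\eta_C$ has the sign $\chi_x$ and absolute value at least $t_j$. No output is optimal for both signs. For independent uniform signs, it follows that $\mathbb E_\chi H_j\ge\frac12(1-\frac14)=\frac38$.

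Since $H_j\le1$, the reverse Fatou lemma gives $\mathbb E_\chi\int\limsup_jH_j\,d\nu\ge3/8$. So for some $\chi$, the set $\{C:\limsup_jH_j(\chi,C)>0\}$ has positive $\nu$-measure. At sample size $n_j$, the expected excess risk multiplied by $n_j^s$ is at least
$$n_j^s\,\kappa_1t_j\,2^{2-j-a_j}H_j=\kappa_12^{2-11s}\,2^{\beta b_j-j-a_j}H_j,$$
and $\beta b_j-j-a_j\ge0$ for large $j$. Therefore $\nu(S_s)>0$. For $s<1/2$, the converse part of Frostman's lemma gives dimension at least $pq-1+\beta$. For $s>1/2$, the set has positive Lebesgue measure. ∎

## D. Proof of Theorem 4

All inner products and norms in this section are weighted by $c$. Write $J_\tau(\theta,z)=\langle\theta,z\rangle-\tau\sum_ic_i|z_i|$.

**Part (i).** Let $u=\Pi\theta$. Then $\langle\theta-u,z\rangle\le0$ for all $z\in\mathcal K$, and $\langle\theta-u,u\rangle=0$. The map $T_\tau$ applies the same odd nondecreasing function to each coordinate, so $T_\tau(u)\in\mathcal K$. Also, $u=\int_0^\infty T_\tau(u)\,d\tau$.

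The function $\tau\mapsto\langle\theta-u,T_\tau(u)\rangle$ is thus a nonpositive, right-continuous step function with integral zero. It vanishes for every $\tau\ge0$, which gives
$$J_\tau(\theta,T_\tau(u))=\sum_ic_i(|u_i|-\tau)_+ .\tag{12}$$
Put $\gamma_i=\big||u_i|-\tau\big|$. Checking the three values of $z_i$ shows that
$$u_iz_i-\tau|z_i|\le(|u_i|-\tau)_+-\gamma_i|z_i-T_\tau(u)_i|.$$
Hence every legal $z$ satisfies
$$J_\tau(\theta,z)\le J_\tau(u,z)\le J_\tau(\theta,T_\tau(u))-\sum_ic_i\gamma_i|z_i-T_\tau(u)_i|.\tag{13}$$
This proves (i). It also shows that the maximizer is unique for all but finitely many $\tau$.

**Part (ii).** Let $\theta=g^*(x)$, $e=g(x)-\theta$ and $z^*=T_\tau(u)$, and let $\hat z$ be the decoded output. Optimality of $\hat z$ for $\theta+e$ gives $\rho\le\sum_ic_i|e_i||\hat z_i-z_i^*|$. By (13), $\rho\ge\sum_ic_i\gamma_i|\hat z_i-z_i^*|$. Subtract the second inequality from twice the first, and use $|\hat z_i-z_i^*|\le2$:
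$$\rho\le2\sum_ic_i(2|e_i|-\gamma_i)_+\le2\sum_ic_i\Big[(\delta-\gamma_i)_++\frac{e_i^2}\delta\Big].\tag{14}$$
The last step uses $2|e_i|-\delta\le e_i^2/\delta$. Next,
$$(\delta-\gamma_i)_+=(|u_i|-\tau+\delta)_+-2(|u_i|-\tau)_++(|u_i|-\tau-\delta)_+ .$$
By (12), $\mathcal R_\tau^*$ is an affine function of $\tau$ minus $\mathbb E\sum_ic_i(|u_i|-\tau)_+$. Integrating (14) over $x$ proves (ii).

**Part (iii).** Let $\hat u=\Pi(\theta+e)$. Integration over $\tau$ gives $\int_0^\infty J_\tau(\theta,T_\tau(\hat u))\,d\tau=\langle\theta,\hat u\rangle-\frac12\|\hat u\|^2$, while (12) integrates to $\frac12\|u\|^2$. Since $\langle\theta+e,\hat u\rangle=\|\hat u\|^2$,
$$\int_0^\infty\rho\,d\tau=\tfrac12\|u\|^2-\tfrac12\|\hat u\|^2+\langle e,\hat u\rangle .$$
The norm $\|u\|$ is the distance from $\theta$ to the polar cone of $\mathcal K$, and this cone contains $\theta+e-\hat u$. Thus $\|u\|\le\|\hat u-e\|$, and the right side is at most $\frac12\|e\|^2$. If $\theta$ and $\theta+e$ lie in $\mathcal K$, then $u=\hat u-e$ and equality holds. Integrate over $x$.

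**The last two statements.** The concave function $\tau\mapsto\mathcal R_\tau^*$ has a second-order expansion at almost every $\tau>0$. At such a point, (ii) gives $\mathrm{Ex}_\tau(g)\le K\delta^2+2\mathcal E(g)/\delta$ for $0<\delta\le\tau$. If $\mathcal E(g)\le\tau^3$, take $\delta=\mathcal E(g)^{1/3}$. Otherwise use $\rho\le2\sum_ic_i|e_i|$, which gives $\mathrm{Ex}_\tau(g)\le K\mathcal E(g)^{1/2}\le K\tau^{-1/2}\mathcal E(g)^{2/3}$.

Finally, by (14), the nondecreasing function $\omega_\tau(x,t)=2\sum_ic_i(2t/\sqrt{c_i}-\gamma_i)_+$ bounds the regret when $\|e\|\le t$. Each summand is at most $Kt$, and it vanishes unless $\tau$ lies in an interval of length $Kt$. Hence (9) holds with $N=1$. Lemma 1 applies to the features $(\sqrt{c_i}\,\psi_i)_i$, and the rest of Section B is unchanged. ∎
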